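# Exponential Convergence of a Quantum Decision System for Human-Machine Interaction: An Exact Criterion for Action Classes and Detectable Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snow, Jain and Krishnamurthy modeled a human as an open quantum system and asked when a machine, acting at random intervals, can guide the human to a target. Their theorem concerns a pure state fixed by a non-demolition input, uses an interval length that is drawn once, and gives no rate. We consider any finite-dimensional model that depends continuously on an input from a compact set, with intervals generated by a finite hidden Markov chain. The target is a class of actions, or a subspace that satisfies a detectability condition. No input has to leave it invariant.

We prove a dichotomy, governed by an invariant-subspace condition. Either from some initial state every controller incurs a loss linear in the number of interactions, or one controller converges exponentially fast from all initial states. If one input preserves the target and makes it detectable, we also give an exact criterion for almost sure convergence along every recurrent sequence of intervals. With finitely many inputs and outcomes, the invariant-subspace condition is decidable for rational data, and an attainable class of actions can be reached without knowing the model. Without detectability, the existence of a controller converging to a pure state is undecidable.

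## I. Introduction

Open quantum systems serve in mathematical psychology as models of how preferences evolve [2]. Snow, Jain and Krishnamurthy [1] added a machine that observes the decisions and sends messages back. Their main result [1, Theorem 2] states that the machine can drive the psychological state to a chosen basis vector almost surely. They point out that their proof fails when the interaction intervals form a recurrent Markov chain. They leave open classes of target actions, convergence rates and unknown parameters.

This paper studies the following question: *for exactly which quantum decision makers can the machine secure convergence, and how fast is that convergence?*

### A. Decision Making Context

At each interaction the machine selects an input, which stays in force for a random time. The human's state evolves and produces decisions. The machine sees the decisions but not the state. It wants all late decisions to lie in a prescribed class, or the state to approach a prescribed subspace.

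*Example.* In the assisted-care setting of [1], several actions of a patient may be acceptable. A prompt may also stop working when it is repeated, so that acceptable behavior lasts only under changing prompts. The target is then an equilibrium for no input.

### B. Main Results and Organization

1. Sec. II gives the model. It includes Lindbladian dynamics and intervals generated by a finite hidden Markov chain.
2. Sec. III presents the main result, Theorem 1. For an action class or a detectable subspace, the only obstruction to convergence is an invariant subspace that we call a trap. When there is no trap, exponential convergence is attainable.
3. Theorem 2 treats all recurrent interval sequences, assuming that one input preserves the target and makes it detectable. Corollary 1 recovers [1, Theorem 2], under the hypotheses that its proof imports from [3], and extends it to stationary and recurrent Markov intervals.
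4. Theorem 3 treats finite alphabets and unknown models. Proposition 1 shows that detectability cannot simply be dropped.
5. Sec. IV proves the finite-step Lyapunov estimate behind Theorem 1. This estimate does not refer to a target.

### C. Literature Review

The proof in [1] follows Amini et al. [3], who stabilize a pure state under non-demolition measurements. They assume that the basis states have distinct statistics and that a certain graph is strongly connected. Amini, Bompais and Pellegrini [4] obtain exponential stabilization of a minimal invariant subspace of the uncontrolled measurement, assuming identifiability and no transient part. Benoist, Greggio and Pellegrini [5] prove exponential selection of sectors for general uncontrolled measurements. Continuous-time results are surveyed in [6].

The closest exact criterion is due to Ying and Ying [7, Theorem 3.6]; see also [8]. For finitely many inputs and a target invariant under *every* input, they show that convergence from all states is possible exactly when no invariant subspace is orthogonal to the target. Our trap condition has the same form.

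In the stabilization theorems of [1], [3], [4] and [7], at least one fixed input preserves the target. Theorem 1 removes this assumption. Staying in the target may then require infinite memory, so the rate cannot be read from the spectrum of a single channel.

Several ingredients come from earlier work.

- Comparison with a full-rank initial state appears in [3], and repeated switching between searching and holding appears in [9].
- Multi-step contraction of a square-root Lyapunov function is used in [4], [5].
- The rigid spaces of Sec. IV are relatives of dark subspaces [10]. Their construction by limits draws on merging of opinions [11] and resembles Morris's analysis of bounded deterministic cocycles [12].
- Descending chains of unions of subspaces were applied to quantum programs in [13]. Searching through all controllers goes back at least to [14].
- Undecidability through matrix mortality is known for related quantum problems [15].

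### Notation

1. $\mathbb H$ is the real space of Hermitian $d\times d$ matrices, with trace norm $\|\cdot\|$ and induced distance $\operatorname{dist}$.
2. $X_+$ and $X_-$ are the positive and negative parts of $X\in\mathbb H$.
3. $D$ is the set of density matrices, also called states. A unit vector $\psi$ is identified with the state $\psi\psi^\dagger$.
4. $|w|$ is the length of a word $w$, and $\mathcal F_k=\sigma(y_1,\dots,y_k)$.

## II. Quantum Model of the Decision Maker

### A. Preference Evolution Model

The model has the following components.

1. A psychological state $\rho_k\in D$.
2. An input $u_k$ in a compact metric space $U$, and an observed outcome $y_k$ in a countable set $Y$.
3. Completely positive maps $\Phi^u_y$, continuous in $u$, such that $\sum_y\Phi^u_y$ preserves the trace. Outcome $y$ has probability $\operatorname{Tr}\Phi^{u_k}_y(\rho_{k-1})$, and
$$\rho_k=\frac{\Phi^{u_k}_{y_k}(\rho_{k-1})}{\operatorname{Tr}\Phi^{u_k}_{y_k}(\rho_{k-1})}.\tag{1}$$
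4. A *target*, consisting of a set $G\subseteq Y$ and a subspace $S\subseteq\mathbb C^d$ with orthogonal projection $P$. The *loss* is
$$\ell_k=1-\mathbf 1\{y_k\in G\}\operatorname{Tr}(P\rho_k).$$
If $S=\mathbb C^d$, we speak of a *decision target*; then $\ell_k$ indicates an unwanted outcome. The target of [1] has $G=Y$ and $\dim S=1$.
5. A *policy* $\mu$, which maps each finite word of past outcomes to the next input. A *controller* is a policy drawn at random. State feedback from a known $\rho_0$ is a special case, since the record then determines $\rho_k$.

Policies form a compact metrizable space in the product topology. Let $\mu_w(v)=\mu(wv)$, and let $\Phi^\mu_w$ be the composition of the maps that $\mu$ uses along $w$. The law $\mathbb P^\mu_\rho$ of the record gives the prefix $w$ probability $\operatorname{Tr}\Phi^\mu_w(\rho)$. Splitting $X=X_+-X_-$ gives
$$\sum_{|w|=k}\|\Phi^\mu_w(X)\|\le\|X\|.\tag{2}$$

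For a nonempty word $w$ with last letter $y$, put
$$L^\mu_w(X)=\operatorname{Tr}\Phi^\mu_w(X)-\mathbf 1\{y\in G\}\operatorname{Tr}\big(P\,\Phi^\mu_w(X)\big).$$
Then $0\le L^\mu_w(X)\le\operatorname{Tr}\Phi^\mu_w(X)$ for $X\ge0$, and $\mathbb E^\mu_\rho\ell_k=\sum_{|w|=k}L^\mu_w(\rho)$.

The probability of any event of the record is affine in $\rho$. It therefore equals $\operatorname{Tr}(F\rho)$ for a matrix $0\le F\le I$, the *effect* of the event under $\mu$. If the event is certain from a unit vector $\varphi$, then $F\varphi=\varphi$ and $F\ge\varphi\varphi^\dagger$.

### B. Random Intervals and Lindbladian Dynamics

Let maps $\Psi^u_a$ as in item 3 describe a single decision $a$ from a finite set $\mathcal A$. In [1], $\Psi^u_a(\rho)=M^u_a\rho M^{u\dagger}_a$.

Let a hidden *clock* have finitely many states. From state $x$ it draws an interval $t\ge1$ and a new state $x'$ with probability $r(t,x'|x)$. The outcome of one interaction is the word $y=a_1\cdots a_t$ of decisions. Adjoin the clock to the state space and set
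$$\Phi^u_y(\rho)=\sum_{x,x'}r(t,x'|x)\,\Psi^u_{a_t}\cdots\Psi^u_{a_1}\big(\langle x|\rho|x\rangle\big)\otimes|x'\rangle\langle x'|.\tag{3}$$
This is a model of the form (1). It covers independent, identically distributed intervals with any law, as well as finite Markov chains of intervals. A class of actions is encoded by letting $G$ consist of the words with all letters in that class. A target subspace is tensored with the clock space.

The human may instead evolve under a Lindbladian $\mathcal L^u$ for time $t$ and then decide once. In that case take $y=(t,a)$ and replace the composition in (3) by $P_a\,e^{t\mathcal L^u}(\cdot)\,P_a$, where $P_a$ projects onto action $a$.

## III. Machine Control of the Decision Maker

### A. Safe States, Traps and Detectability

**Definition 1.** A state $\rho$ is *safe for* $\mu$ if it is supported in $S$ and $L^\mu_w(\rho)=0$ for every nonempty $w$. A *safe vector* is a unit vector that is safe for some policy.

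A subspace $V$ is *invariant* if every $\Phi^u_y$ maps states supported in $V$ to matrices supported in $V$. A *trap* is a nonzero invariant subspace orthogonal to all safe vectors.

**Definition 2.** The target is *detectable* if there is a closed set $U_0\subseteq U$ with two properties.

- **(D1)** Every safe vector is safe for some $U_0$-valued policy.
- **(D2)** If $\rho$ is safe for a $U_0$-valued policy $\mu$, and a state $\sigma$ satisfies $\mathbb P^\mu_\sigma=\mathbb P^\mu_\rho$, then $\mathbb E^\mu_\sigma\ell_k\to0$.

*Discussion.* As in linear systems theory, (D2) says that a state whose outputs cannot be told apart from those of the target must approach the target. **Every decision target is detectable**, with $U_0=U$, because its loss is a function of the record.

Some condition like the absence of traps is needed in [1, Theorem 2]. The operators $M^u_a=P_a$ satisfy constraints (a)–(c) of [1], yet the input has no influence. Also, in the Lindbladian model of [1] at $u=0$, basis vectors with the same action and different states of nature produce the same decisions. The distinct-statistics hypothesis of [3] therefore fails there. Theorem 1 applies to the action classes of that model with no further hypothesis.

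*Example.* Let $\varphi_\theta=(\cos\theta,\sin\theta)$, $U=[0,\pi]$, $Y=\{0,1\}$, $G=\{0\}$ and $S=\mathbb C^2$. Give outcome $y$ the Kraus operator
$$\varphi_{u+\alpha+y\pi/2}\,\varphi_{u+y\pi/2}^\dagger,\qquad \alpha/\pi\text{ irrational}.$$
Each $\varphi_\theta$ is safe, so there is no trap. Safety forces $u_k\equiv\theta+(k-1)\alpha\pmod\pi$, so no constant or periodic input keeps any state safe.

### B. Main Result 1. Exponential Convergence or Linear Loss

**Theorem 1.** *Consider the evolution (1).*

*(i) If $V$ is a trap, there is $\gamma>0$ such that, for every $\rho_0$ supported in $V$ and every controller,*
$$\liminf_{k\to\infty}\frac1k\sum_{j=1}^k\ell_j\ge\gamma\quad\text{almost surely}.$$

*(ii) If the target is detectable and there is no trap, then there are a controller and constants $C<\infty$, $\lambda<1$ such that*
$$\mathbb E\,\ell_k\le C\lambda^k\qquad\text{for all }k\ge1\text{ and all }\rho_0\in D.$$

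*Hence a detectable target can be approached almost surely from every initial state if and only if there is no trap.*

*Remark.* In case (ii), $\sum_k\ell_k<\infty$ almost surely. For a decision target, the probability of any unwanted outcome at or after interaction $k$ is at most $C\lambda^k/(1-\lambda)$.

The controller repeats trials until one never stops. A *trial* is a policy $\mu$ together with a stopping time $\tau\in\{1,2,\dots,\infty\}$ of the record. Its *success effect* is the effect of $\{\tau=\infty\}$. The trial is *fast* if, for some $C<\infty$ and $\lambda\in(0,1)$,
$$\mathbb P^\mu_\sigma(\tau=k)+\mathbb E^\mu_\sigma[\ell_k;\,\tau\ge k]\le C\lambda^k\qquad(k\ge1,\ \sigma\in D).\tag{4}$$
Lemmas 1 and 2, used in the proof, are stated directly after it.

*Proof.* (i) A trap contains no safe vector, and the state never leaves it. Fix the policy and cut time into blocks of the length $n$ given by Lemma 1. The loss in each block lies in $[0,n]$, and its conditional mean given the past is at least $\gamma_0$. The strong law for bounded martingale differences gives the claim with $\gamma=\gamma_0/n$.

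(ii) Since there is no trap, the subspace $N$ of Lemma 2 is zero. So there are finitely many fast trials whose average success effect is at least $\delta I$, with $\delta>0$. Choose $C,\lambda$ so that (4) holds for all of them.

In each round the machine picks one of these trials uniformly at random and runs it on the outcomes that follow. When the trial stops, the next round begins. Choose $s\in(1,1/\lambda)$ so close to $1$ that $\sum_k(s^k-1)C\lambda^k\le\delta/2$. Given the past, the length $\tau$ of a round then satisfies
$$\mathbb E[s^\tau;\,\tau<\infty]\le(1-\delta)+\delta/2.$$

Let $\theta_i$ be the starting time of round $i$, with $\theta_0=0$. By induction, $\mathbb E[s^{\theta_i};\theta_i<\infty]\le(1-\delta/2)^i$. Splitting according to the round that contains interaction $k$ and using (4),
$$\mathbb E\,\ell_k\le\sum_{i\ge0}\sum_{j<k}\mathbb P(\theta_i=j)\,C\lambda^{k-j}\le Cs^{-k}\sum_{i\ge0}(1-\delta/2)^i=\frac{2C}{\delta}\,s^{-k}.\qquad\blacksquare$$

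**Lemma 1.** *Let $V\ne0$ be an invariant subspace that contains no safe vector. There are $n$ and $\gamma_0>0$ such that $\sum_{k=1}^n\mathbb E^\mu_\rho\ell_k\ge\gamma_0$ for every policy $\mu$ and every $\rho$ supported in $V$.*

*Proof.* For a unit vector $\psi\in V$, put $f_n(\mu,\psi)=\sum_{1\le|w|\le n}L^\mu_w(\psi\psi^\dagger)$. Suppose this vanishes for all $n$. Then the state after any possible first outcome $y$ is safe for $\mu_y$. Every unit vector in its support is a safe vector in $V$, which is a contradiction.

The functions $f_n$ are lower semicontinuous and increase with $n$. So the increasing open sets $\{f_n>1/n\}$ cover the compact set of pairs $(\mu,\psi)$, and one of them covers it alone. Mixed states follow by linearity. $\blacksquare$

**Lemma 2.** *Let the target be detectable, and let $N$ be the common kernel of the success effects of all fast trials. Then $N$ is invariant and orthogonal to every safe vector. It is also the kernel of the average of finitely many of these effects.*

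*Proof.* Take a fast trial with success effect $F$. Applying an input $u$ once and then running this trial gives another fast trial. Its success probability from $\psi$ is $\sum_y\operatorname{Tr}\big(F\,\Phi^u_y(\psi\psi^\dagger)\big)$. For $\psi\in N$ this vanishes for all $u$ and $F$, so $N$ is invariant.

If $N$ were not orthogonal to some safe vector, Theorem 4 in Sec. IV would give a fast trial with positive success probability from a state supported in $N$. This contradicts the definition of $N$. The last claim holds because the dimension is finite. $\blacksquare$

### C. Main Result 2. Arbitrary Recurrent Intervals

We now drop the finite clock. Time counts single decisions, the maps are $\Psi^u_a$, and $\Psi^u=\sum_a\Psi^u_a$. The input must be constant on successive intervals of lengths $t_1,t_2,\dots$. The machine learns each length when that interval ends.

A sequence $(t_j)$ is *recurrent* if each of its initial segments occurs in it infinitely often. Constant sequences are recurrent. So are almost all paths of a stationary process, by Poincaré's recurrence theorem, and almost all paths of a recurrent Markov chain. Random intervals generated independently of the human and the machine are handled by conditioning on them.

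Call $(t_1,\dots,t_n)$ *reaching* if for every state $\rho$ there are inputs $u_1,\dots,u_n$ with
$$\operatorname{Tr}\big(P\,(\Psi^{u_n})^{t_n}\cdots(\Psi^{u_1})^{t_1}(\rho)\big)>0.\tag{5}$$

**Theorem 2.** *Suppose that every unit vector of $S$ is safe for a constant input $0\in U$, and that (D2) holds with $U_0=\{0\}$. There is one controller such that, for every recurrent sequence $(t_j)$, the following hold.*

*(i) If some initial segment is reaching, this controller gives $\ell_k\to0$ almost surely from every initial state.*

*(ii) Otherwise there is an initial state from which every controller has loss $1$ at the end of every interval, even if it knows $(t_j)$ in advance.*

*Proof.* (i) Apply Lemma 2 to the model whose only input is $0$. It gives finitely many fast trials, all using input $0$, whose average success effect is at least $\delta P$ for some $\delta>0$.

Fix a probability measure $\nu$ with full support on $U$. To *explore* is to draw each interval's input independently from $\nu$. The machine explores until the initial segment $\mathbf t=(t_1,\dots,t_n)$ seen so far is reaching. It then repeats the following round.

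1. Explore until the last $n$ intervals of the current round spell $\mathbf t$.
2. Run one of the trials, chosen uniformly at random.
3. If the trial stops, keep input $0$ until the current interval ends.

Step 1 terminates by recurrence. The $\nu^n$-average of the left side of (5) is positive and continuous in $\rho$, hence at least some $c>0$. The end of step 1 is determined by the start of the round and by $(t_j)$. So the last $n$ inputs are independent of each other and of the state that precedes them.

Given the past, each round therefore lasts forever with probability at least $c\delta$. Almost surely some round does, and by (4) its total loss is almost surely finite.

(ii) Let $N_n$ be the subspace of vectors for which the left side of (5) vanishes for all inputs. By assumption, $N_n\ne0$ for every $n$. The adjoint of $\Psi^0$ maps $P$ to a matrix between $0$ and $I$ that fixes $S$ pointwise, so $\operatorname{Tr}(P\Psi^0(\rho))\ge\operatorname{Tr}(P\rho)$. Taking $u_{n+1}=0$ then shows that $N_{n+1}\subseteq N_n$.

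Hence some unit vector lies in every $N_n$. Starting from it, the unnormalized state after $n$ intervals is dominated by the matrix inside (5) for the inputs actually used. It thus has no weight on $S$. $\blacksquare$

We now specialize to the setting of [1] and [3].

**Corollary 1.** *Let $U=[-1,1]$ and $\Psi^u_a(\rho)=M^u_a\rho M^{u\dagger}_a$, with $M^u_a$ continuously differentiable in $u$ and $M^0_a=\sum_rc_{a,r}|r\rangle\langle r|$. Assume that the distributions $(|c_{a,r}|^2)_a$, $r=1,\dots,d$, are distinct. For $r\ne s$, draw an edge $s\to r$ if $\frac{d}{du}\langle r|M^u_a|s\rangle\ne0$ at $u=0$ for some $a$. Assume that every vertex has a path to $b$.*

*(i) One controller gives $\rho_k\to|b\rangle\langle b|$ almost surely, for every initial state and every recurrent sequence of intervals.*

*(ii) For intervals generated by a given finite clock, some controller makes the expected weight outside $|b\rangle$ decay exponentially in the number of interactions, uniformly in the initial state.*

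*Proof.* See Appendix A. $\blacksquare$

The interval sequence of [1] is the constant one, $t_j=T$.

### D. Finite Alphabets and Unknown Decision Makers

**Theorem 3.** *Let $U$ and $Y$ be finite.*

*(i) If the maps $\Phi^u_y$ and the projection $P$ are given by matrices over $\mathbb Q(i)$, the existence of a trap is decidable.*

*(ii) There is a controller that depends only on $U$, $Y$ and $G$ and has the following property. In every model, of any dimension, in which the decision target $G$ has no trap, and from every initial state, almost surely only finitely many outcomes lie outside $G$.*

**Proposition 1.** *Consider rational models with $d=5$, finitely many inputs, one outcome, no trap, and a pure target state fixed by one input. It is undecidable whether some controller gives $\ell_k\to0$ almost surely from every initial state.*

The proofs are in Appendices B and C.

## IV. Finite-Step Lyapunov Contraction

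This section proves the result used in Lemma 2.

**Theorem 4.** *Let the target be detectable, and let $V$ be an invariant subspace that is not orthogonal to some safe vector. Then there is a fast trial whose success probability from some state supported in $V$ is at least $1/2$.*

It is not enough to run an arbitrary safe policy until an error occurs. A wrong initial state might err with probability about $k^{-2}$ at step $k$, and then (4) fails. We instead select a policy for which the space of exact imitators of a safe state is as large as possible. Maximality rules out such slow leaks.

Given $(\mu,\rho)$, write $p(w)=\operatorname{Tr}\Phi^\mu_w(\rho)$. A linear subspace $B\subseteq\mathbb H$ is *rigid for* $(\mu,\rho)$ if, for all $X\in B$ and all words $w$,
$$\|\Phi^\mu_w(X)\|=p(w)\|X\|,\qquad\operatorname{Tr}\Phi^\mu_w(X)=p(w)\operatorname{Tr}X.\tag{6}$$
For instance, $\mathbb R\rho$ is rigid.

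When $p(w)>0$, put $A_w=\Phi^\mu_w/p(w)$ and $\rho_w=A_w\rho$. If $B$ is rigid, then $A_w$ is an isometry on $B$, and $A_wB$ is rigid for $(\mu_w,\rho_w)$. Below, $\mathbb P$ and $\mathbb E$ refer to $\mathbb P^\mu_\rho$, and a subscript $k$ stands for the random word $y_1\cdots y_k$.

**Lemma 3.** *Almost surely the sequence $(\mu_k,\rho_k,A_k)$ is relatively compact, and for each of its limit points $(\mu',\rho',A)$ the space $A(\mathbb H)$ is rigid for $(\mu',\rho')$.*

*Proof.* By (2), $\|A_kX\|$ is a nonnegative supermartingale for each $X$. So it converges almost surely, and so does $\operatorname{Tr}A_kX=\|A_kX_+\|-\|A_kX_-\|$. Applying this to a basis shows that $(A_k)$ is bounded, which gives relative compactness.

We use the following fact: if events $E_k$ of the record almost surely occur only finitely often, then $\mathbb P(E_k|\mathcal F_k)\to0$ almost surely. Indeed, for $k\ge n$ this probability is at most $\mathbb P(\bigcup_{j\ge n}E_j|\mathcal F_k)$. By Lévy's zero–one law the bound tends to the indicator of the union, which vanishes for large $n$.

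Let $\xi_k$ be either $\|A_kX\|$ or $\operatorname{Tr}A_kX$. By this fact, almost surely
$$\mathbb P\big(|\xi_{k+n}-\xi_k|>\varepsilon\,\big|\,\mathcal F_k\big)\to0\tag{7}$$
for both choices of $\xi$, all $n$, all rational $\varepsilon>0$ and all $X$ in a countable dense set. Fix such a record and a convergent subsequence. Put $p'(v)=\operatorname{Tr}\Phi^{\mu'}_v(\rho')$.

Suppose $p'(v)>0$. Along the subsequence, the conditional probability that the next outcomes spell $v$ tends to $p'(v)$. By (7), for large $k$ the continuation $v$ changes $\xi_k$ by at most $\varepsilon$. Passing to the limit gives
$$\|\Phi^{\mu'}_v(AX)\|=p'(v)\|AX\|,\qquad\operatorname{Tr}\Phi^{\mu'}_v(AX)=p'(v)\operatorname{Tr}AX.$$
Among words of a given length, those with $p'(v)>0$ already give equality in (2). Hence $\Phi^{\mu'}_v(AX)=0$ for all the others. Density extends (6) to every $X$. $\blacksquare$

**Theorem 5.** *Let $\mathcal K$ be a nonempty compact set of pairs $(\mu,\rho)$ that is closed under $(\mu,\rho)\mapsto(\mu_w,\rho_w)$ whenever $p(w)>0$. Among the triples $(\mu,\rho,B)$ with $(\mu,\rho)\in\mathcal K$ and $B$ rigid, let $\mathcal X$ be the set of those for which $\dim B$ is largest. Then there is $n_0$ such that, for every triple in $\mathcal X$, every $X\in\mathbb H$ and every $k$,*
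$$\mathbb E\big[\operatorname{dist}(A_kX,A_kB)^{1/2}\big]\le2^{-\lfloor k/n_0\rfloor}\|X\|^{1/2}.\tag{8}$$

*Proof.* The conditions (6) are closed, so $\mathcal X$ is a compact subset of the product of $\mathcal K$ with a Grassmannian. It is preserved by $(\mu,\rho,B)\mapsto(\mu_w,\rho_w,A_wB)$.

Put $\Delta_k=\min_{Z\in B}\|A_k(X-Z)\|$. Keeping the minimizer from time $k$ for one more step shows that $\Delta_k$ is a supermartingale. Hence it converges, and $g_k=\mathbb E\Delta_k^{1/2}$ is nonincreasing.

*Pointwise decay.* Let $(\mu',\rho',A)$ be a limit point as in Lemma 3. Then $(\mu',\rho')\in\mathcal K$, the space $A(\mathbb H)$ is rigid, and $A$ is an isometry on $B$. Maximality of $\dim B$ forces $A(\mathbb H)=AB$. So $AX=AZ$ for some $Z\in B$, and $\Delta_k\to0$ along the subsequence. Thus $\Delta_k\to0$ almost surely. Since $\Delta_k^{1/2}$ is bounded in $L^2$, we get $g_k\to0$.

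*Uniform decay.* Let $\Pi_B$ be the Hilbert–Schmidt projection onto $B$. Then
$$g_k=\sum_{|w|=k}\Big(p(w)\inf_{Z\in\mathbb H}\|\Phi^\mu_w(X-\Pi_BZ)\|\Big)^{1/2}.$$
Each term is upper semicontinuous in $(\mu,\rho,B,X)$. By Cauchy–Schwarz and (2), the terms outside a finite set $J$ of words sum to at most the continuous function
$$\Big(\|X\|\big(1-\sum_{w\in J}p(w)\big)\Big)^{1/2}.$$
So $g_k$ is the infimum over $J$ of the partial sum plus this bound, and it is upper semicontinuous.

The increasing open sets $\{g_k<1/2\}$ cover the compact set $\mathcal X\times\{\|X\|=1\}$. Hence there is $n_0$ with $g_{n_0}\le\frac12\|X\|^{1/2}$ throughout. Since $g_{n_0}$ depends on $X$ only modulo $B$, we may replace $\|X\|$ here by $\operatorname{dist}(X,B)$.

Apply this bound to the triple $(\mu_k,\rho_k,A_kB)$ and the matrix $A_kX$. It gives the finite-step Lyapunov inequality
$$\mathbb E\big[\Delta_{k+n_0}^{1/2}\,\big|\,\mathcal F_k\big]\le\tfrac12\Delta_k^{1/2},$$
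and (8) follows by iteration. $\blacksquare$

*Proof of Theorem 4.*

**Step 1: $V$ contains a safe vector.** By hypothesis and (D1), there are a unit vector $\psi\in V$ and a vector $\varphi$, safe for a $U_0$-valued policy $\mu$, with $\langle\varphi|\psi\rangle\ne0$. The laws $\mathbb P^\mu_\varphi$ and $\mathbb P^\mu_\psi$ are not mutually singular. Otherwise some effect would satisfy $F\varphi=\varphi$ and $F\psi=0$, making the two vectors orthogonal.

Form $A_k$ from $(\mu,\varphi\varphi^\dagger)$. Then $\operatorname{Tr}A_k(\psi\psi^\dagger)$ is the likelihood ratio of the two laws on $\mathcal F_k$. Its limit is the density of the absolutely continuous part of $\mathbb P^\mu_\psi$, so it is positive with positive probability.

Lemma 3 now gives a limit point $(\mu',\rho',A)$ for which $A(\psi\psi^\dagger)$ is a positive multiple of a state $\sigma$ supported in $V$. Here $\mu'$ is $U_0$-valued, $\rho'$ is safe for $\mu'$, and $\mathbb P^{\mu'}_\sigma=\mathbb P^{\mu'}_{\rho'}$ by (6). By (D2), $\mathbb E^{\mu'}_\sigma\ell_k\to0$. The state stays in $V$, so Lemma 1 shows that $V$ contains a safe vector.

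**Step 2: a maximal rigid space with no loss.** Let $\mathcal K$ consist of the pairs $(\mu,\rho)$ such that $\mu$ is $U_0$-valued and $\rho$ is supported in $V$ and safe for $\mu$. It is nonempty by Step 1 and (D1), and it satisfies the hypotheses of Theorem 5.

Take $(\mu,\rho,B)\in\mathcal X$ and $X\in B$. For each $w$,
$$\operatorname{Tr}\Phi^\mu_w(X_++X_-)\ge\|\Phi^\mu_w(X)\|=p(w)\|X\|.$$
Both sides have the same sum over $|w|=k$, so equality holds. Together with the trace identity in (6), this gives $\operatorname{Tr}\Phi^\mu_w(X_\pm)=p(w)\operatorname{Tr}X_\pm$. Thus (D2) applies to each nonzero $X_\pm$ after normalization. For every nonempty word $v$ we obtain
$$\mathbb E\,|L^{\mu_k}_v(A_kX)|\le\sum_{|w|=k+|v|}L^\mu_w(X_++X_-)\longrightarrow0.$$

By a diagonal argument, $L^{\mu_k}_v(A_kX)\to0$ almost surely along one subsequence, for all $v$ and all $X$ in a basis of $B$. Take a limit point $(\mu',\rho',A)$ along this subsequence, as in Lemma 3. Then $(\mu',\rho',AB)\in\mathcal X$. Renaming this triple $(\mu,\rho,B)$, we have
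$$L^\mu_w(X)=0\qquad\text{for all }X\in B\text{ and all nonempty }w.\tag{9}$$

**Step 3: the stopping rule.** For $p(w)>0$, write
$$A_wI=Z_w+R_w,\qquad Z_w\in A_wB,\qquad e_w:=\|R_w\|=\operatorname{dist}(A_wI,A_wB),$$
and put $m_w=\operatorname{Tr}A_wI$. By (6), for every $y\in Y$,
$$\operatorname{Tr}\Phi^\mu_{wy}(I)=p(wy)\operatorname{Tr}Z_w+p(w)\operatorname{Tr}\Phi^{\mu(w)}_y(R_w).\tag{10}$$
Dividing by $p(wy)$ when it is positive and using (2) gives $\mathbb E\big[\,|m_{k+1}-m_k|\,\big|\,\mathcal F_k\big]\le2e_k$.

Set $z_k=e_k+|m_k-m_{k-1}|$. By (8) and Jensen's inequality, $\mathbb Ez_k^{1/2}\le C_1\lambda^{2k}$ for some $C_1$ and $\lambda\in(0,1)$. Define
$$\tau=\inf\{k\ge1:\ p(y_1\cdots y_k)=0\ \text{ or }\ z_k>K^2\lambda^{2k}\}.$$
Markov's inequality gives $\mathbb P(\tau=k)\le C_1\lambda^k/K$. Choose $K\ge\sqrt d$ so large that these bounds sum to at most $1/2$. Then the trial succeeds from $\rho$ with probability at least $1/2$.

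**Step 4: the trial is fast.** Call a word $w$ of length $k\ge0$ *live* if the trial has not stopped along it. For such a word, $e_w\le K^2\lambda^{2k}$ and $m_w\le d+K^2/(1-\lambda^2)$. Hence $|\operatorname{Tr}Z_w|\le m_w+e_w\le M$ for a constant $M$.

Every state satisfies $\sigma\le I$. Summing (10) over live $w$ and over the letters $y$ that stop the trial gives
$$\mathbb P^\mu_\sigma(\tau=k+1)\le M\,\mathbb P(\tau=k+1)+K^2\lambda^{2k}.$$
By (9), $Z_w$ contributes no loss, so
$$\mathbb E^\mu_\sigma[\ell_{k+1};\tau>k]\le\sum_{w\text{ live}}\sum_yL^\mu_{wy}(I)=\sum_{w\text{ live}}p(w)\sum_yL^{\mu_w}_y(R_w)\le K^2\lambda^{2k}.$$
These two bounds prove (4). $\blacksquare$

## V. Conclusion and Extensions

For action classes and detectable subspaces in the model (1), traps are the only obstruction to convergence. If convergence is possible from every initial state, it is possible at an exponential rate, even when no input preserves the target.

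Some limits remain. As in [1], the conclusion is convergence; we do not claim that a trajectory starting near the target stays near it. The constants in Theorem 1 come from compactness and are not explicit. The controllers of Theorems 1 and 2 use the model. Theorem 2 gives no rate and needs an input that preserves the target. An exact criterion for general stationary intervals without such an input is left open.

## Appendix: Additional Proofs

### A. Proof of Corollary 1

Take $G=\mathcal A$ and $S=\mathbb C|b\rangle$, and assume $d\ge2$. Under input $0$, the decision sequence from $\sigma$ is a mixture of i.i.d. sequences with marginals $(|c_{a,r}|^2)_a$ and weights $\langle r|\sigma|r\rangle$. By the law of large numbers, it has the same law as from $|b\rangle$ only if $\langle b|\sigma|b\rangle=1$. So the target is detectable with $U_0=\{0\}$, with or without a clock. We show that every pattern of $d(d-1)$ intervals is reaching.

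*Input $0$ isolates coordinates.* The unit vectors $c_r=(c_{a,r})_a$ are pairwise non-proportional. Fix $r$. For each $s\ne r$, choose a linear functional that kills $c_s$ but not $c_r$. Tensoring these, with repetitions if needed, shows that the tensors $c_r^{\otimes m}$ are linearly independent for $m\ge d-1$. Equivalently, the products of $m$ factors $M^0_a$ span all diagonal matrices.

*Edges survive any interval length.* Let $s\to r$ be an edge, and put $h_a=\frac d{du}\langle r|M^u_a|s\rangle|_{u=0}$, so that $h\ne0$. The derivatives at $0$ of $\langle r|M^u_{a_t}\cdots M^u_{a_1}|s\rangle$ form the tensor
$$\sum_{j=1}^tc_s^{\otimes(j-1)}\otimes h\otimes c_r^{\otimes(t-j)}.$$
If $h$ is not proportional to $c_s$, apply to the first factor a functional that kills $c_s$ but not $h$. Only the term $j=1$ survives. Otherwise $h$ is not proportional to $c_r$, and the same argument on the last factor leaves only $j=t$. So the tensor is nonzero, and some input and word of length $t$ give a nonzero $(r,s)$ entry.

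*Reaching $b$.* Fix $\psi\ne0$. Let $V_j$ be the span of its images after $j$ intervals, over all inputs and decisions. Let $C_j$ be the set of coordinates that do not vanish identically on $V_j$. Input $0$ shows that $C_j\subseteq C_{j+1}$, and that $V_{j+d-1}$ contains $|s\rangle$ for all $s\in C_j$.

If $b\notin C_j$, some edge leaves $C_j$, so $C_{j+d}$ is strictly larger than $C_j$. Hence $b\in C_{d(d-1)}$, and the pattern is reaching. Part (i) follows from Theorem 2.

For (ii), take a nonzero vector $\sum_x\psi_x\otimes|x\rangle$ in an invariant subspace of (3), and pick $x$ with $\psi_x\ne0$. Follow any clock path of positive probability from $x$ for $d(d-1)$ intervals. Some inputs and decisions then produce a state with positive weight on the target subspace, all of whose unit vectors are safe. So there is no trap, and Theorem 1 applies. $\blacksquare$

### B. Proof of Theorem 3

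We first show that finite automata suffice for safety. Write $L^u_y$ for the one-step loss functional. Put $\mathcal Z_0=\mathbb H$ and
$$\mathcal Z_{n+1}=\bigcup_{u\in U}\ \bigcap_{y\in Y}\{X:\ L^u_y(X)=0,\ \Phi^u_y(X)\in\mathcal Z_n\}.$$
These sets decrease, and each is a finite union of linear subspaces. They are real algebraic sets, so by Hilbert's basis theorem the sequence becomes constant. Call the limit $\mathcal Z=B_1\cup\dots\cup B_q$.

A real vector space is not a finite union of proper subspaces. Apply this twice to the fixed-point equation for $\mathcal Z$. For each $i$ it gives an input $u(i)$, and for each $y$ an index $j(i,y)$, such that
$$L^{u(i)}_y(B_i)=0,\qquad\Phi^{u(i)}_y(B_i)\subseteq B_{j(i,y)}.$$
These data define a finite automaton. If $\varphi$ is safe, induction on $n$ gives $\varphi\varphi^\dagger\in\mathcal Z_n$ for all $n$. So $\varphi\varphi^\dagger$ lies in some $B_i$, and $\varphi$ is safe for the automaton started at $i$.

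(i) The sets $\mathcal Z_n$, the test $\mathcal Z_{n+1}=\mathcal Z_n$ and the automaton are computable by linear algebra. Start with $W_i=S$ for all $i$. Repeatedly replace $W_i$ by the subspace of those $\varphi\in W_i$ for which, for all $y$, we have $L^{u(i)}_y(\varphi\varphi^\dagger)=0$ and $\Phi^{u(i)}_y(\varphi\varphi^\dagger)$ is supported in $W_{j(i,y)}$.

Each step computes the kernel of a positive semidefinite form, and the process stops because dimensions decrease. At the end, the unit vectors of $W_i$ are exactly those safe for the automaton started at $i$. So $W=\sum_iW_i$ is the span of all safe vectors. A similar descending iteration finds the largest invariant subspace of $W^\perp$. A trap exists exactly when that subspace is nonzero.

(ii) There are countably many pairs consisting of a finite input word and a finite automaton with an initial state. Fix a law that gives each pair positive probability. In each round, draw a pair, play the word, and then run the automaton until an outcome falls outside $G$.

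A round started from $\rho$ never ends with probability $\operatorname{Tr}(F\rho)$, for some $F\ge0$. For each safe $\varphi$, some automaton has a no-error effect at least $\varphi\varphi^\dagger$. So if $F\psi=0$ with $\psi\ne0$, every state reachable from $\psi$ is orthogonal to all safe vectors. The supports of these states would span a trap.

Hence $F\ge\delta I$ for some $\delta>0$. Almost surely some round never ends, and only finitely many outcomes lie outside $G$. $\blacksquare$

### C. Proof of Proposition 1

It is undecidable whether a finite set of $3\times3$ integer matrices has a product equal to zero [16]. Rescale such a set to rational matrices $N_1,\dots,N_m$ of operator norm less than $1$.

Write $\mathbb C^5=\mathbb C^3\oplus\mathbb C|c\rangle\oplus\mathbb C|b\rangle$, and let $\rho^\circ$ be the $\mathbb C^3$ block of $\rho$. Use one outcome, the target $|b\rangle$, and the channels
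$$\Phi^0(\rho)=\rho^\circ+(\operatorname{Tr}\rho-\operatorname{Tr}\rho^\circ)\,|b\rangle\langle b|,$$
$$\Phi^i(\rho)=N_i\rho^\circ N_i^\dagger+\big(\operatorname{Tr}\rho-\operatorname{Tr}N_i\rho^\circ N_i^\dagger\big)|c\rangle\langle c|,\qquad1\le i\le m.$$
Input $0$ fixes $|b\rangle$. From any state, input $1$ followed by input $0$ gives positive weight on $|b\rangle$, so there is no trap.

If some product vanishes, playing it and then $0$ forever reaches $|b\rangle$ exactly from every state. Conversely, each nonzero input causes loss $1$, so a converging input sequence is eventually $0$. From $\rho_0=I/5$, the weight on $\mathbb C^3$ is then constant and equal to $\operatorname{Tr}(NN^\dagger)/5$, where $N$ is the product played. Convergence forces $N=0$. $\blacksquare$
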